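# Sharp Local Convergence Conditions for Newton–Krylov Methods with Approximate Finite Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Walker, Wasyk, and Woodward proved that a matrix-free Newton–GMRES or Newton–Arnoldi method in $\mathbb R^n$ converges locally to a regular solution if $n\theta<1/2$ and the forcing terms are small enough. Here $\theta$ is the error in the Jacobian-vector products divided by the smallest singular value of the Jacobian at the solution. We determine how much error the same method (unrestarted, in exact arithmetic) can tolerate. For both solvers and every $n\ge2$, we find the exact worst-case local contraction factor in the Jacobian-weighted norm. For GMRES with forcing terms at most $\eta_*$, it is below one precisely when $4n\theta^2<1$ and $4(n-1)\theta^2+\eta_*^2<1$. We then replace $n$ by an a priori bound on the number of Krylov iterations. For GMRES with forcing term $0<\eta\le e^{-1}$ and symmetric, possibly indefinite Jacobians of condition number at most $\kappa$, where $\kappa\ge12$, the worst-case threshold for $\theta$ is $\min\{n,\kappa\ln(1/\eta)\}^{-1/2}$ up to absolute constants. Finally, if arbitrarily small forcing terms are allowed, then errors of order $\|J\|/\sqrt n$ can cause breakdown for every invertible Jacobian $J$ whose symmetric part is not definite.

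**Key words.** Newton–Krylov methods, inexact matrix-vector products, GMRES, Arnoldi method, forcing terms, worst-case analysis

**AMS subject classifications.** 65H10, 65F10

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and suppose that

$$F(u_*)=0,\qquad J\equiv F'(u_*)\ \text{is invertible}. \tag{1.1}$$

A *Newton–Krylov method* approaches $u_*$ by applying a Krylov solver to $F'(u)s=-F(u)$ until the relative residual falls to a tolerance $\eta$, the *forcing term* (cf. [6]). In a matrix-free implementation, a difference quotient stands in for each product $F'(u)v$. Brown, Walker, Wasyk, and Woodward [3], extending [2], allowed quotients

$$q(u,\sigma,v)\equiv\frac{\tilde F(u,u+\sigma v)-F(u)}{\sigma}, \tag{1.2}$$

in which $\tilde F(u,\cdot)$ is an inexpensive model of $F$ with $\tilde F(u,u)=F(u)$. They measured the error on a neighborhood $\Omega$ of $u_*$ by

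$$\omega(\sigma)\equiv\sup_{u\in\Omega,\ \|v\|\le1}\|q(u,\sigma,v)-F'(u)v\|,\qquad \omega_*\equiv\limsup_{\sigma\to0}\omega(\sigma).$$

Their main result [3, Thm. 2.12] concerns the GMRES and Arnoldi solvers with small difference steps and forcing terms at most $\eta_*$. With $\theta=\|J^{-1}\|\omega_*$, it gives local q-linear convergence with factor $t$ in the norm $\|v\|_*\equiv\|Jv\|$ whenever

$$n\theta<\frac12,\qquad \frac{\eta_*+n\theta}{1-n\theta}<t<1. \tag{1.3}$$

It also gives superlinear convergence and q-order $1+p$ under further hypotheses.

Our aim is to find the correct form of (1.3) without altering the algorithm. Our main result is Theorem 2.6. Together with the lower bounds in section 3, it yields the following.

1. For each solver, the best factor that can be guaranteed from $n$, $\theta$, and $\eta_*$ has an explicit formula. For GMRES it is less than one exactly when
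$$4n\theta^2<1\quad\text{and}\quad 4(n-1)\theta^2+\eta_*^2<1. \tag{1.4}$$
If $4n\theta^2>1$, the iterates can diverge for every choice of forcing terms.

2. For GMRES with a symmetric $J$ of condition number at most $\kappa$ and a forcing term $0<\eta\le e^{-1}$, the role of $n$ is taken by
$$D\equiv\min\{n,\ \kappa\ln(1/\eta)\}. \tag{1.5}$$
Local convergence holds if $\theta\sqrt D\le1/80$. For $\kappa\ge12$, breakdown can occur with $\theta\sqrt D<324$.

3. If $n\ge3$ and $J+J^T$ is not definite, then any error level above $4\|J\|/\sqrt{n-2}$ permits breakdown for sufficiently small forcing terms.

Some ingredients are known. Finite-difference Newton–GMRES methods are treated as perturbed inexact Newton methods in [2], [4], and [10, section 6.2]. It is standard that $j$ product errors of size $\varepsilon$ amount to a matrix perturbation of norm at most $\sqrt j\,\varepsilon$; see, e.g., [9, (2.9)]. Inserting this bound in the proof in [3] already changes $n$ to $\sqrt n$ in (1.3), and we claim no novelty for that observation. It does not give the exact factor: when $\sqrt n\,\theta=0.4$, it allows $\eta_*<0.2$, whereas (1.4) allows every $\eta_*\le0.6$. The theory of inexact Krylov methods [12], [13] bounds the gap between true and recursive residuals through quantities generated by the solver, and the effect of a matrix perturbation on GMRES is studied in [11].

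The closest recent work known to us is that of Güttel and Nyman on flexible GMRES. In the present terms, they show that the recursive residual converges under a tolerance independent of the iteration count if the products approximate the identity [8], or a matrix whose field of values excludes the origin [9]. Items 2 and 3 address the case left out by that hypothesis. They show that the tolerance must then depend, in general, on the dimension or on the forcing term.

Section 2 states the algorithm and develops the convergence theory. Section 3 constructs extremal problems, including quadratic ones for ordinary finite differences, and section 4 summarizes. Throughout, (1.1) holds, $n\ge2$, norms are Euclidean, and arithmetic is exact. As in [3, Thm. 2.12], each linear solve starts from zero and is not restarted.

## 2. The convergence framework.

We first bound the length of the linear solves and then the accuracy of the steps they return.

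### 2.1. The algorithm and the length of its linear solves.

The following combines Algorithms 2.2 and 2.5 of [3].

> **Algorithm 2.1: Newton–GMRES/Arnoldi method with quotients (1.2)**
>
> Given $u_0$, for $k=0,1,\ldots$, until $F(u_k)=0$:
>
> Choose $\eta_k\in[0,1)$ and set $b=-F(u_k)$, $v_1=b/\|b\|$. For $j=1,2,\ldots$:
>
> 1. Set $q_j=q(u_k,\sigma_{jk},v_j)$.
> 2. Seek $y\in\mathbb R^j$ such that $\tilde r_j=b-\sum_{i\le j}y_iq_i$ is orthogonal to $q_1,\ldots,q_j$ (GMRES) or to $v_1,\ldots,v_j$ (Arnoldi).
> 3. If there is a unique such $y$ and $\|\tilde r_j\|\le\eta_k\|b\|$, accept $s_k=\sum_{i\le j}y_iv_i$, set $u_{k+1}=u_k+s_k$, and go to the next $k$.
> 4. If $q_j\in\operatorname{span}\{v_1,\ldots,v_j\}$, stop with *breakdown*. Otherwise, orthonormalize $q_j$ against these vectors to obtain $v_{j+1}$.

We call $\tilde r_j$ the *recursive residual*. Our hypothesis on $\tilde F$ is as follows.

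*Assumption* 2.2. There are a neighborhood $\Omega$ of $u_*$ and numbers $\varepsilon\ge0$, $\sigma_*>0$ such that $\|q(u,\sigma,v)-Jv\|\le\varepsilon$ for $u\in\Omega$, $\|v\|=1$, and $0<|\sigma|\le\sigma_*$. The difference steps satisfy $0<|\sigma_{jk}|\le\sigma_*$.

From now on, $\theta\equiv\varepsilon\|J^{-1}\|$. If $\omega_*<\infty$, then any $\varepsilon>\omega_*$ is allowed once $\Omega$ and $\sigma_*$ are small enough.

For $u_k\in\Omega$, define $E_j\equiv\sum_{i\le j}(q_i-Jv_i)v_i^T$. Orthonormality and the Cauchy–Schwarz inequality give

$$(J+E_j)v_i=q_i\quad(i\le j),\qquad \|E_j\|\le\sqrt j\,\max_{i\le j}\|q_i-Jv_i\|\le\sqrt j\,\varepsilon. \tag{2.1}$$

Thus the first $j$ inner iterations are those of the exact solver for $(J+E_j)s=b$, as observed in [3, Thm. 2.3]. In the spirit of [11], we set

$$\psi_m(\rho)\equiv\sup_{\|E\|\,\|J^{-1}\|\le\rho}\ \ \min_{\deg P\le m,\ P(0)=1}\|P(J+E)\|. \tag{2.2}$$

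Given $\underline\eta\in[0,1)$, we call $m\in\{1,\ldots,n\}$ *sufficient for* $\underline\eta$ if either $m=n$ or

$$\psi_m(\sqrt m\,\theta)\le\underline\eta\quad\text{(GMRES)},\qquad \sqrt{m+1}\,\psi_m(\sqrt m\,\theta)\le\underline\eta\quad\text{(Arnoldi)}.$$

**Lemma 2.3.** *Suppose that Assumption 2.2 holds, that $m$ is sufficient for $\underline\eta$, and that $\sqrt m\,\theta<1$. If $u_k\in\Omega$, $F(u_k)\ne0$, and $\eta_k\ge\underline\eta$, then a step is accepted at some $j\le m$. If $j=n$, its recursive residual is zero.*

*Proof.* For $j\le m$, the matrix $J+E_j$ is invertible, so $q_1,\ldots,q_j$ are independent. If $q_j\in\operatorname{span}\{v_1,\ldots,v_j\}$, as must happen when $j=n$, then the $q_i$ form a basis of this space. Both solvers then have a unique $y$, and $\tilde r_j=0$. This excludes breakdown and settles the case $m=n$.

Suppose that $m<n$ and that iteration $m$ is reached. By (2.1) and (2.2), the GMRES residual there has norm at most $\psi_m(\sqrt m\,\theta)\|b\|$, which proves the claim for GMRES. For an invertible matrix, the smallest of the existing Arnoldi residual norms at iterations $0,\ldots,m$ is at most $\sqrt{m+1}$ times the $m$th GMRES residual norm [5]. Since $\underline\eta<1$, this minimum is not at iteration zero, and the claim follows for the Arnoldi method. ∎

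For symmetric Jacobians, (2.2) can be bounded independently of $n$.

**Lemma 2.4.** *If $J$ is symmetric and $\|J\|\|J^{-1}\|\le\kappa$, then $\psi_d(1/16)\le1/2$ for $d=2\lceil4\kappa\rceil\le10\kappa$.*

*Proof.* Let $\|E\|\|J^{-1}\|\le1/16$, and set $A=J/(2\|J\|)$ and $\Delta=E/(2\|J\|)$. Since $\psi_d$ is nonincreasing in $d$, we may assume that $\kappa=\|J\|\|J^{-1}\|$. Then the smallest singular value of $A$ is $a=1/(2\kappa)$, and $\|\Delta\|\le a/16$.

The spectrum of $A$ lies in $[-1/2,1/2]$, so the Chebyshev polynomials satisfy $\|T_l(A)\|\le1$ and $\|U_l(A)\|\le2/\sqrt3$. For $X_l=T_l(A+\Delta)$ and $l\ge1$, the three-term recurrence gives

$$X_l=T_l(A)+U_{l-1}(A)\Delta X_0+2\sum_{i=1}^{l-1}U_{l-1-i}(A)\Delta X_i .$$

Hence $\|X_l\|\le1+\frac{a}{4\sqrt3}\sum_{i<l}\|X_i\|$, and induction yields $\|X_l\|\le(1+\frac a{4\sqrt3})^l$.

Take the odd integer $l=d+1$. Then $|T_l'(0)|=l$, and $P(x)=T_l(x)/(xT_l'(0))$ is a polynomial of degree $d$ with $P(0)=1$. With $\xi=la\in[4,11/2]$, we obtain

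$$\|P(A+\Delta)\|\le\frac{\|(A+\Delta)^{-1}\|\,\|X_l\|}{l}\le\frac{16}{15}\,\frac{e^{\xi/(4\sqrt3)}}{\xi}\le\frac4{15}e^{1/\sqrt3}<\frac12,$$

because the function of $\xi$ decreases on $(0,4\sqrt3)$. ∎

### 2.2. The local convergence theorem.

The factor in (1.3) takes account of the size of the recursive residual but not of its direction. Using the orthogonality in step 2 leads to the following function of $\rho,\eta\in[0,1)$:

$$\phi(\rho,\eta)\equiv\begin{cases}\dfrac{\rho\sqrt{1-\eta^2}+\sqrt{\rho^4+(1-2\rho^2)\eta^2}}{1-\rho^2}&\text{(GMRES)},\\[3mm] \dfrac{\rho\sqrt{1+\eta^2}+\sqrt{\rho^4+\eta^2}}{1-\rho^2}&\text{(Arnoldi)}.\end{cases} \tag{2.3}$$

**Lemma 2.5.** *Let $\rho,\eta\in[0,1)$, $\|b\|=1$, and $\|b-z\|=\eta$, with $b-z$ orthogonal to $z$ (GMRES) or to $b$ (Arnoldi). Then*

$$\max\{\|b-w\|:\ \|z-w\|\le\rho\|w\|\}=\phi(\rho,\eta)\le\frac{\eta+\rho}{1-\rho}, \tag{2.4}$$

*and the maximum is attained at a nonzero $w\in\operatorname{span}\{b,z\}$. Moreover, $\phi(\rho,\eta)<1$ if and only if*

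$$4\rho^2+\eta^2<1\quad\text{(GMRES)},\qquad 2\rho\sqrt{1+\eta^2}+\eta^2<1\quad\text{(Arnoldi)}. \tag{2.5}$$

*In that case, $\phi(\rho',\eta')\le\phi(\rho,\eta)$ for $0\le\rho'\le\rho$ and $0\le\eta'\le\eta$.*

*Proof.* Completing the square shows that the feasible set is the ball with center $z/(1-\rho^2)$ and radius $\rho\|z\|/(1-\rho^2)$. It excludes zero because $z\ne0$. The maximum is therefore attained in $\operatorname{span}\{b,z\}$ and equals

$$\frac{\|(1-\rho^2)b-z\|+\rho\|z\|}{1-\rho^2}. \tag{2.6}$$

For GMRES, $\|z\|^2=\langle b,z\rangle=1-\eta^2$. For the Arnoldi method, $\|z\|^2=1+\eta^2$ and $\langle b,z\rangle=1$. Substitution gives (2.3). The numerator of (2.6) is at most $\eta+\rho^2+\rho(1+\eta)=(\eta+\rho)(1+\rho)$, which proves (2.4).

Next, (2.6) is less than one exactly when $\|(1-\rho^2)b-z\|<1-\rho^2-\rho\|z\|$. Squaring this gives $\|z\|^2+2\rho\|z\|<2\langle b,z\rangle$, which is (2.5). Conversely, (2.5) implies $\rho<1/2$ and $\rho\|z\|<1/2$. Thus $1-\rho^2-\rho\|z\|>0$, and the squaring can be reversed.

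Monotonicity in $\rho$ follows from the equality in (2.4), and monotonicity in $\eta$ is evident for the Arnoldi method. For GMRES, put $\xi=\eta^2$. For $\xi>0$ in the region (2.5), the numerator in (2.3) has $\xi$-derivative

$$-\frac{\rho}{2\sqrt{1-\xi}}+\frac{1-2\rho^2}{2\sqrt{\rho^4+(1-2\rho^2)\xi}}\ \ge\ -\frac14+\frac{1-2\rho^2}{2(1-\rho^2)}\ \ge\ -\frac14+\frac13>0.\qquad∎$$

We can now state the main result. Let $\theta_k\equiv\|J^{-1}\|\max_j\|q_j-Jv_j\|$, where the maximum is over the products formed at outer iteration $k$. The choice $\underline\eta=0$, $m=n$ is always sufficient.

**Theorem 2.6.** *Suppose that Assumption 2.2 holds, that $0\le\underline\eta\le\eta_k\le\eta_*<1$ for all $k$, and that $m$ is sufficient for $\underline\eta$, with $\sqrt m\,\theta<1$. Define*

$$\tau\equiv\begin{cases}\phi(\sqrt m\,\theta,\eta_*)&\text{if }m<n,\\ \max\{\phi(\sqrt{n-1}\,\theta,\eta_*),\ \phi(\sqrt n\,\theta,0)\}&\text{if }m=n,\end{cases} \tag{2.7}$$

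*and suppose that $\tau<t<1$. Let $\delta>0$ be so small that $\|u-u_*\|_*\le\delta$ implies*

$$u\in\Omega\quad\text{and}\quad\|F(u)-J(u-u_*)\|\le\frac{t-\tau}{1+\tau}\,\|u-u_*\|_*. \tag{2.8}$$

*If $\|u_0-u_*\|_*\le\delta$, then Algorithm 2.1 does not break down, forms at most $m$ products per step, and converges to $u_*$ (or stops there), with*

$$\|u_{k+1}-u_*\|_*\le t\,\|u_k-u_*\|_*. \tag{2.9}$$

*If also $\eta_k+\theta_k\to0$, the convergence is q-superlinear. If $F'$ is Hölder continuous at $u_*$ with exponent $p\in(0,1]$ and $\eta_k+\theta_k=O(\|F(u_k)\|^p)$, it has q-order $1+p$.*

*Proof.* Set $\lambda=(t-\tau)/(1+\tau)<1$. A suitable $\delta$ exists by differentiability, and (2.8) shows that $u_*$ is the only zero of $F$ in the corresponding ball.

Suppose that $0<\|u_k-u_*\|_*\le\delta$. By Lemma 2.3, a step $s_k$ is accepted at some $j\le m$. Put $z=(J+E_j)s_k=b-\tilde r_j$ and $w=Js_k$. By (2.1),

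$$\|z-w\|=\|E_jJ^{-1}w\|\le\sqrt j\,\theta_k\|w\|\le\sqrt j\,\theta\|w\|.$$

After division by $\|b\|$, Lemma 2.5 applies with $\eta=\|\tilde r_j\|/\|b\|$. This ratio is at most $\eta_k$, and it is zero if $j=n$. Monotonicity of $\phi$ gives $\|b-Js_k\|\le\tau\|b\|$. Since $\|b\|\le(1+\lambda)\|u_k-u_*\|_*$, we obtain

$$\begin{aligned}\|u_{k+1}-u_*\|_*&\le\|b-Js_k\|+\|F(u_k)-J(u_k-u_*)\|\\ &\le[\tau(1+\lambda)+\lambda]\,\|u_k-u_*\|_*=t\,\|u_k-u_*\|_* .\end{aligned} \tag{2.10}$$

Induction proves the first assertion.

Because $\tau<1$, (2.5) gives $\sqrt m\,\theta<1/2$. The upper bound in (2.4) then yields $\|b-Js_k\|\le2(\eta_k+\sqrt m\,\theta_k)\|b\|$. The last term in the first line of (2.10) is $o(\|u_k-u_*\|)$, and it is $O(\|u_k-u_*\|^{1+p})$ in the Hölder case. The remaining assertions follow. ∎

Theorem 2.6 contains [3, Thm. 2.12]. Indeed, if (1.3) holds, then (2.4) gives $\tau<t$ for $m=n$ and $\varepsilon$ slightly above $\omega_*$. Also,

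$$\theta_k\le\|J^{-1}\|\bigl(\max_j\omega(\sigma_{jk})+\|F'(u_k)-J\|\bigr).$$

With the bound $\omega(\sigma)=O(|\sigma|^p)$ of [3, Lemma 2.11] in the Hölder case, this shows that the additional hypotheses in [3] imply ours. For $m=n$ and GMRES, the condition $\tau<1$ is (1.4).

The next result removes the dimension from both the hypothesis and the residual estimate.

**Corollary 2.7.** *Suppose that Assumption 2.2 holds and that GMRES is used with $0<\underline\eta\le\eta_k\le\eta_*$. Let $d\ge1$ and $\rho_0>0$ satisfy $\psi_d(\rho_0)\le1/2$ and $4\rho_0^2+\eta_*^2<1$. If*

$$\sqrt m\,\theta\le\rho_0,\qquad\text{where } m=\min\{n,\ d\lceil\log_2(1/\underline\eta)\rceil\},$$

*then Theorem 2.6 applies with $\tau\le\phi(\rho_0,\eta_*)<1$, and its iterates satisfy*

$$\|F(u_k)+Js_k\|\le(\eta_k+4\sqrt d\,\theta_k)\|F(u_k)\|. \tag{2.11}$$

*In particular, these conclusions hold, with $\rho_0=1/16$ and $d\le10\kappa$, if $J$ is symmetric with condition number at most $\kappa$, $\underline\eta\le e^{-1}$, $\eta_*\le0.99$, and*

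$$\theta\,\sqrt{\min\{n,\kappa\ln(1/\underline\eta)\}}\le\frac1{80}. \tag{2.12}$$

*Proof.* Taking powers of polynomials gives $\psi_{ld}(\rho_0)\le2^{-l}$. Thus $m$ is sufficient, and Lemma 2.5 bounds $\tau$.

For (2.11) we use the decay of the coefficients $y_i$ with the residual, an idea from [12], [13]. Let $j$ be the accepted index, and let $s^{(i)}$ be the GMRES iterate at index $i\le j$. Then

$$(J+E_j)(s^{(j)}-s^{(i)})=\tilde r_i-\tilde r_j,$$

and this vector has norm at most $\|\tilde r_i\|$ by orthogonality. We have $\|(J+E_j)^{-1}\|\le2\|J^{-1}\|$, and $s^{(i)}$ has no components beyond $v_i$. Hence, for $ld<j$,

$$\Bigl(\sum_{i>ld}y_i^2\Bigr)^{1/2}\le2\|J^{-1}\|\,\|\tilde r_{ld}\|\le2^{1-l}\|J^{-1}\|\,\|b\|.$$

Summing over blocks of length $d$ gives $\sum_i|y_i|\le4\sqrt d\,\|J^{-1}\|\|b\|$. Now (2.11) follows from $b-Js_k=\tilde r_j+\sum_iy_i(q_i-Jv_i)$.

In the symmetric case, use Lemma 2.4. For $\underline\eta\le e^{-1}$ we have $\lceil\log_2(1/\underline\eta)\rceil\le\frac52\ln(1/\underline\eta)$, so $m\le25\min\{n,\kappa\ln(1/\underline\eta)\}$. Thus (2.12) gives $\sqrt m\,\theta\le1/16$. Finally, $4/16^2+0.99^2<1$. ∎

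*Remark.* For $m=n$, the proof of (2.9) needs only the identity in (2.1) and a bound on $\|E_jJ^{-1}\|$. If Assumption 2.2 holds with $Bv$ in place of $Jv$ for a fixed matrix $B$, one may take $E_j=B-J+\sum_i(q_i-Bv_i)v_i^T$. Then (2.9) holds locally whenever $\rho\equiv\|(B-J)J^{-1}\|+\sqrt n\,\theta<1$ and $\phi(\rho,\eta_*)<t<1$. For continuously differentiable $\tilde F$, such as the lagged approximation in [3, section 3.2], take $B=\tilde F_w(u_*,u_*)$. Then $\theta$ can be made arbitrarily small, and the factor $\sqrt n$ restricts only $\sigma_*$ and $\Omega$.

## 3. Extremal problems.

To obtain lower bounds, we prescribe the vectors in one linear solve and then find functions that generate them. Prescribing an exact Arnoldi process is a familiar technique; see, e.g., [7]. Here the product errors must also be kept small.

### 3.1. Prescribed linear solves.

An *$\varepsilon$-run* for $J$ consists of orthonormal vectors $v_1,\ldots,v_N$ and vectors $q_1,\ldots,q_N$ such that $e_i\equiv q_i-Jv_i$ has norm at most $\varepsilon$ for every $i$, and

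$$q_i\in\operatorname{span}\{v_1,\ldots,v_{i+1}\},\qquad\langle q_i,v_{i+1}\rangle\ne0\qquad(i<N).$$

By changing the signs of pairs $(v_i,q_i)$ with $i\ge2$, we may assume that these inner products are positive. This changes no step or residual. The inner loop with $b=v_1$ and products $q_i$ then generates the vectors $v_i$.

We call the run *singular* if $q_N\in\operatorname{span}\{v_1,\ldots,v_N\}$ and some $\ell\ne0$ in this space is orthogonal to all the $q_i$. Its *level* is $\eta^\circ\equiv|\langle\ell,v_1\rangle|/\|\ell\|$.

**Lemma 3.1.** *A singular run has level $\eta^\circ>0$, and both solvers break down on it for every forcing term below $\eta^\circ$. If $q_N$ is replaced by $q_N+\xi v_1$ with $\xi>0$, then, for the same forcing terms and $b=v_1$, both accept at index $N$ a step with $\tilde r_N=0$ and $\|s\|\ge1/\xi$.*

*Proof.* If $\ell\perp v_1$, the relations $\ell\perp q_i$ give successively $\ell\perp v_2,\ldots,v_N$, which is impossible. Every recursive residual satisfies $\langle\tilde r_j,\ell\rangle=\langle v_1,\ell\rangle$ and so has norm at least $\eta^\circ$. Breakdown therefore occurs at index $N$.

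After the replacement, $q_1,\ldots,q_{N-1}$ are still independent and orthogonal to $\ell$, but $q_N$ is not orthogonal to $\ell$. Hence $\sum_iy_iq_i=v_1$ has a unique solution, and the inner product with $\ell$ gives $y_N=1/\xi$. ∎

### 3.2. Functions that generate a run.

Fix an $\varepsilon$-run. Our first construction works for *any* $F$ satisfying (1.1). Set $\tilde F(u,u)=F(u)$ and

$$\tilde F(u,w)=F(u)+J(w-u)+\sum_{i=1}^N\frac{\langle w-u,v_i\rangle^3}{\|w-u\|^2}\,e_i\qquad(w\ne u). \tag{3.1}$$

For unit $v$, we have $q(u,\sigma,v)=Jv+\sum_i\langle v,v_i\rangle^3e_i$. Thus Assumption 2.2 holds with this $\varepsilon$ for all $\Omega$ and $\sigma_*$, and $\omega_*\le\varepsilon+\sup_{u\in\Omega}\|F'(u)-J\|$.

For small $\alpha\ne0$, the inverse function theorem provides $u_0$ near $u_*$ with $F(u_0)=-\alpha v_1$. From this point the algorithm reproduces the run, multiplied by the sign of $\alpha$. It breaks down if the run does. If the run returns $s$, the algorithm takes the step $\alpha s$, and

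$$\frac{\|u_1-u_*\|_*}{\|u_0-u_*\|_*}\to\|v_1-Js\|\qquad\text{as }\alpha\downarrow0. \tag{3.2}$$

For linear $F$, the ratio equals this limit for every $\alpha\neq0$.

The model (3.1) is generally not differentiable at $w=u$. Our second construction is smooth and uses ordinary differences with a fixed step $\sigma>0$:

$$F(u)=Ju+\frac1\sigma\sum_{i=1}^N\langle u,v_i\rangle^2e_i,\qquad\tilde F(u,w)=F(w),\qquad u_*=0. \tag{3.3}$$

By the Cauchy–Schwarz inequality, $F'$ is Lipschitz continuous with constant $2\varepsilon/\sigma$. Also, $q(u,\sigma,v)=F'(u)v+\sum_i\langle v,v_i\rangle^2e_i$. By induction on $i$, the vectors generated from $u_0$ tend to those of the run as $\alpha\downarrow0$.

Call a run *stable* for the forcing term $\eta$ if its GMRES residual norms exceed $\eta$ for $j<N$, if $y$ exists uniquely at index $N$, and if either $\|\tilde r_N\|<\eta$ or $N=n$. Arnoldi residual norms are no smaller than GMRES residual norms. By continuity, on a stable run the algorithm accepts at index $N$ for all small $\alpha>0$, and (3.2) holds for (3.3) as well.

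### 3.3. Lower bounds.

#### 3.3.1. Case 1: unrestricted Jacobians.

We first show that Lemma 2.5 and the square root in (2.1) can be nearly attained together.

**Theorem 3.2.** *Let $1\le m\le n$, $0<\sqrt m\,\theta<1$, and $\eta_0\in[0,1)$. Put $\hat\eta=\eta_0$ if $m<n$ and $\hat\eta=0$ if $m=n$. For either solver and any $t<\phi(\sqrt m\,\theta,\hat\eta)$, there are a linear $F$ and an $\tilde F$ satisfying Assumption 2.2 with $\varepsilon\|J^{-1}\|\le\theta$ that have the following property. For all $u_0\ne u_*$ on a certain line through $u_*$, the first step uses $m$ products and*

$$\|u_1-u_*\|_*>t\,\|u_0-u_*\|_*.$$

*If $m=n$, the same error ratio occurs at every step, whatever the forcing terms.*

*Proof.* Choose $0<\rho<\sqrt m\,\theta$ and $0\le\eta\le\hat\eta$ with $\phi(\rho,\eta)>t$, taking $\eta<\hat\eta$ if $\hat\eta>0$. Let $v_1,\ldots,v_n$ be the coordinate vectors, and let $b=v_1$. Choose $z$ as in Lemma 2.5, with $z\in\operatorname{span}\{v_1,v_{m+1}\}$ if $m<n$ and $z=v_1$ if $m=n$. Let $w\in\operatorname{span}\{b,z\}$ attain the maximum in (2.4), and put $s=v_1+\cdots+v_m$.

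On $X=\operatorname{span}\{v_1,\ldots,v_m\}$, define

$$Gx=\sum_{i=2}^m(x_{i-1}-x_i)v_i .$$

Extend $G$ linearly so that it maps $X^\perp$ bijectively onto $\{w,v_2,\ldots,v_m\}^\perp$. Then $G$ has kernel $\operatorname{span}\{s\}$ and range $w^\perp$. For $\lambda>0$, set

$$J=\lambda G+zv_m^T-\frac1m(z-w)s^T,\qquad q_i=(\lambda G+zv_m^T)v_i\quad(i\le m).$$

These vectors form a run with $e_i=(z-w)/m$, so we may take $\varepsilon=\rho\|w\|/m$. Moreover, $Js=w$ and $\sum_iq_i=z$.

As a map from $\operatorname{span}\{s\}\oplus s^\perp$ to $\operatorname{span}\{w\}\oplus w^\perp$, the matrix $J$ has the form

$$\begin{pmatrix}\|w\|/\sqrt m&O(1)\\0&\lambda G_0+O(1)\end{pmatrix}\qquad(\lambda\to\infty),$$

with $G_0$ invertible. Hence $J$ is invertible for large $\lambda$, and $\varepsilon\|J^{-1}\|\to\rho/\sqrt m<\theta$. Fix $\lambda$ so that $\varepsilon\|J^{-1}\|\le\theta$.

For $j<m$, the vectors $q_1,\ldots,q_j$ are orthogonal to $b$, so no step is accepted. At index $m$, the products span $\operatorname{span}\{v_2,\ldots,v_m,z\}$. Since $\langle z,v_1\rangle\ne0$, the coefficients in step 2 are unique for either solver. They are $y=(1,\ldots,1)$, because $b-z$ has the required orthogonality. The accepted step is thus $s$, and $\|v_1-Js\|=\phi(\rho,\eta)>t$. Now use (3.1) with $F(u)=Ju$.

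If $m=n$, then $w=v_1/(1-\rho)$, and so $F(u_1)=-\frac{\rho}{1-\rho}F(u_0)$. The new residual is again a multiple of $v_1$, and the run repeats for any forcing term. ∎

Taking $m=n-1$ and $m=n$ shows that the second line of (2.7) is the exact worst-case factor for given $n$, $\theta$, and $\eta_*$. If $\sqrt n\,\theta>1/2$, we may choose $\rho\in(1/2,1)$, and the iterates diverge geometrically from points arbitrarily near $u_*$.

#### 3.3.2. Case 2: an arbitrary Jacobian whose symmetric part is not definite.

The matrices in Case 1 were specially chosen and may be very ill conditioned. The next result shows that the dependence on $\sqrt n$ does not come from this choice.

**Theorem 3.3.** *Let $n\ge3$, and suppose that $\langle Jx,x\rangle=0$ for some unit vector $x$. For every $\varepsilon>4\|J\|/\sqrt{n-2}$, there is a singular $\varepsilon$-run for $J$. Consequently, for any $F$ satisfying (1.1), there are $\eta^\circ>0$ and an $\tilde F$ satisfying Assumption 2.2 with this $\varepsilon$ such that both solvers break down from points arbitrarily near $u_*$ whenever $\eta_0<\eta^\circ$.*

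*Proof.* Reduce $J^T$ orthogonally to upper Hessenberg form with first basis vector $x$, and reverse the basis. In the resulting orthonormal coordinates $f_1,\ldots,f_n$, the matrix $J$ is upper Hessenberg and $f_n=x$. Hence $J^Tf_n=\beta f_{n-1}$ with $|\beta|\le\|J\|$.

We first find a unit vector $c$ such that $c$ and $J^Tc$ both have small entries. We count active constraints, a standard device in discrepancy theory (cf. [1]). Consider the polytope

$$\{c\in\operatorname{span}\{f_1,\ldots,f_{n-2}\}:\ |c_i|\le1,\ |(J^Tc)_i|\le\|J\|\ \text{for all }i\}.$$

At a vertex, at least $n-2$ constraints are active, so

$$2\|c\|^2\ge\|c\|^2+\|J^Tc\|^2/\|J\|^2\ge n-2.$$

Normalizing such a vertex gives a unit $c$ with

$$|c_i|\le h,\qquad|(J^Tc)_i|\le h\|J\|,\qquad h\equiv\sqrt{2/(n-2)}.$$

Let $a=f_{n-1}-c$. Then $\|a\|^2=2$, and the reflector $R=I-aa^T$ exchanges $f_{n-1}$ and $c$ and fixes $f_n$. Put $K=RJR$. For $i\le n-3$ we have $\langle f_{n-1},Jf_i\rangle=0$, and therefore

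$$Kf_i-Jf_i=(J^Tc)_i\,a+c_iRJa .$$

This vector has norm at most $2\sqrt2\,h\|J\|=4\|J\|/\sqrt{n-2}$. The last row of $K$ is $\beta c^T$, whose entries have modulus at most $h\|J\|$.

Form $H$ from the first $n-3$ columns of $J$ and the last three columns of $K$, setting the bottom entries of the latter to zero. Then $H$ is upper Hessenberg, its last row vanishes, and every column of $H-K$ has norm less than $\varepsilon$.

By an arbitrarily small Hessenberg perturbation, make the leading block $H_1$ of order $n-1$ invertible with nonzero subdiagonal entries. Then replace the last row by the combination of the first $n-1$ rows with coefficient vector $\xi(0,\ldots,0,1)H_1^{-1}$, where $\xi>0$ is small. The new row has the form $(0,\ldots,0,\xi,*)$. Now $H$ is singular and upper Hessenberg with nonzero subdiagonal entries, and the column bounds still hold.

The vectors $v_i=Rf_i$ and $q_i=RHf_i$ form a singular $\varepsilon$-run, since $q_i-Jv_i=R(H-K)f_i$. Lemma 3.1 and (3.1) complete the proof. ∎

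For each such $J$, the supremum of the values of $\theta$ that are safe for all sufficiently small forcing terms thus lies between $1/(2\sqrt n)$ and $4\|J\|\|J^{-1}\|/\sqrt{n-2}$. This applies even to a Householder reflector, for which exact GMRES needs at most two iterations. By contrast, the tolerance that excludes breakdown for $J=I$ is independent of $n$ [8].

#### 3.3.3. Case 3: symmetric Jacobians with a prescribed forcing term.

The level $\eta^\circ$ in Theorem 3.3 may be very small. We now prescribe it and show that (2.12) has the correct order in all three parameters.

**Theorem 3.4.** *Let $\kappa\ge12$ and $0<\eta\le e^{-1}$, and define $D$ by (1.5). There is a symmetric $J\in\mathbb R^{n\times n}$ of condition number at most $\kappa$ that has a singular $\varepsilon$-run of level greater than $\eta$, with*

$$\varepsilon\|J^{-1}\|<324/\sqrt D .$$

*Hence, for any $F$ satisfying (1.1) with this $J$ and for $\tilde F$ given by (3.1), both solvers break down from points arbitrarily near $u_*$ whenever $\eta_0\le\eta$.*

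*Proof.* If $D<48$, take $J=I$, $N=1$, $q_1=0$, and $\varepsilon=1$. Otherwise, let $M=4K$ be the largest multiple of four not exceeding $D/12$, and put

$$\beta=\min\{M,\kappa/12\},\qquad a=\beta+1,\qquad r=a/\beta.$$

Then

$$M\ge D/24,\qquad 2M+2\le n,\qquad 1\le\beta\le M\le\beta\ln(1/\eta). \tag{3.4}$$

*A bidiagonal map.* Choose orthonormal vectors $f_0,\ldots,f_M,g_0,\ldots,g_M$. Define

$$Cg_1=\sqrt a\,f_0-\beta f_1,\qquad Cg_i=af_{i-1}-\beta f_i\quad(2\le i\le M),$$

and let $C$ vanish on $\{g_1,\ldots,g_M\}^\perp$. Then $\|C\|\le a+\beta$. Since $a-\beta=1$, we have

$$(ay_i-\beta y_{i-1})^2=ay_i^2-\beta y_{i-1}^2+a\beta(y_i-y_{i-1})^2.$$

For $y=\sum_{i\ge1}y_ig_i$, it follows that

$$\|Cy\|^2\ge ay_1^2+\sum_{i=2}^M(ay_i^2-\beta y_{i-1}^2)\ge\|y\|^2. \tag{3.5}$$

The vector $\ell=\sum_i\ell_if_i$ with $\ell_0=1$ and $\ell_i=r^i/\sqrt a$ for $i\ge1$ satisfies $C^T\ell=0$. Also,

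$$\sum_{i=1}^j\ell_i^2=\frac a{a+\beta}(r^{2j}-1).$$

By (3.4), therefore,

$$\|\ell\|\le r^M<e^{M/\beta}\le1/\eta. \tag{3.6}$$

Let $x=\sum_ix_if_i$ be the unit vector in the direction of $\sum_{i>2K}\ell_if_i$. Since $r^M\ge1+M/\beta\ge2$,

$$\langle x,\ell\rangle^2=\frac a{a+\beta}(r^{2M}-r^M)\ge\frac14\|\ell\|^2. \tag{3.7}$$

*A slowly varying vector.* Let $c=\sum_{i\ge1}c_ig_i$ be the unit vector with $c_i$ proportional to $\max\{0,K-|i-K-1|\}$. It is supported on $2\le i\le2K$. The squares of the unnormalized entries sum to $K(2K^2+1)/3$, so $|c_i|\le h\equiv\sqrt{6/M}$. Consecutive entries differ by at most $h/K$, and only $2K$ of these differences are nonzero.

The $f_0$-component of $Cc$ is zero. With $c_{M+1}=0$, the others are $(Cc)_i=c_{i+1}+\beta(c_{i+1}-c_i)$. Since $\beta\le4K$,

$$|(Cc)_i|\le5h,\qquad\|Cc\|\le1+4\sqrt3<8. \tag{3.8}$$

*The Jacobian.* Let $R=I-(g_0-c)(g_0-c)^T$ and $W=(C+xg_0^T)R$. Define $J=W+W^T$ on the span of all the $f_i$ and $g_i$, and $J=I$ on its orthogonal complement. On that span, the eigenvalues of $J$ are plus and minus the singular values of $W$, regarded as a map from $\operatorname{span}\{g_i\}$ to $\operatorname{span}\{f_i\}$.

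Put $\hat\ell=\ell/\|\ell\|$. On $\operatorname{span}\{f_i\}$, (3.5) and (3.7) give

$$WW^T=CC^T+xx^T\succeq I-\hat\ell\hat\ell^T+xx^T\succeq\Bigl(1-\frac{\sqrt3}2\Bigr)I\succeq\frac19I,$$

because $\|xx^T-\hat\ell\hat\ell^T\|=(1-\langle x,\hat\ell\rangle^2)^{1/2}$. Hence $\|J^{-1}\|\le3$. Since $\|J\|\le a+\beta+1\le4\beta$, the condition number is at most $12\beta\le\kappa$.

*The run.* Take the basis vectors in the order

$$f_0,\ g_1,\ f_1,\ \ldots,\ g_M,\ f_M.$$

Assign the product $Cg_i$ to $g_i$ and the product $C^Tf_i+x_ic$ to $f_i$. Whenever $x_i\ne0$, all basis vectors in the support of $c$ precede $f_i$. Thus each product lies in the span of the basis vectors up to the next one, and its component along that next vector is $-\beta$, $a$, or $\sqrt a$. The last product lies in the span of the whole list.

All these products are orthogonal to $\ell$. The run is therefore singular, and its level is $1/\|\ell\|>\eta$ by (3.6). Finally, the definition of $R$ gives

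$$Jg_i-Cg_i=c_i(x-Cc),\qquad Jf_i-(C^Tf_i+x_ic)=(Cc)_i(g_0-c).$$

By (3.8), all these errors have norm less than $9h$. Taking $\varepsilon$ to be the largest of their norms, we obtain $\varepsilon\|J^{-1}\|<27\sqrt{6/M}\le324/\sqrt D$. The last assertion follows from Lemma 3.1 and section 3.2. ∎

*Remark.* These results also apply to ordinary forward differences with a fixed step $\sigma>0$. If $\tilde F(u,w)=F(w)$ and $F'$ is Lipschitz continuous with constant $\gamma$, then Assumption 2.2 holds near $u_*$ for every $\varepsilon>\gamma\sigma/2$. Hence

$$\sigma\gamma\|J^{-1}\|\sqrt n<1$$

ensures local contraction for sufficiently small forcing terms. The constant one cannot be increased: the runs in Theorem 3.2 with $m=n$ are stable, so (3.3) gives quadratic problems on which the first step increases $\|u-u_*\|_*$.

For GMRES with symmetric $J$ and the parameters of Theorem 3.4, the condition $\sigma\gamma\|J^{-1}\|\sqrt D<1/40$ suffices for the forcing term $\eta$. If $1/40$ is replaced by $648$, then (3.3), applied to the modified runs of Lemma 3.1, which are stable, gives quadratic problems with arbitrarily large first-step error ratios.

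## 4. Summary and conclusions.

Theorem 2.6 replaces the sufficient condition of [3] by an explicit contraction factor. For unrestricted Jacobians, Theorem 3.2 shows that this factor is exact in the norm $\|\cdot\|_*$, for both solvers and every $n\ge2$.

When GMRES reduces residuals at a rate that survives small matrix perturbations, and the forcing terms are bounded away from zero, Corollary 2.7 gives conditions independent of $n$. For symmetric Jacobians with $\kappa\ge12$ and $0<\eta\le e^{-1}$, Theorem 3.4 shows that the resulting threshold $\min\{n,\kappa\ln(1/\eta)\}^{-1/2}$ is optimal up to absolute constants, which we have not tried to optimize. Without a lower bound on the forcing terms, Theorem 3.3 shows that the factor $\sqrt n$ is unavoidable, up to the condition number, for every Jacobian whose symmetric part is not definite.

Thus, on indefinite problems, reducing the forcing term without improving the products can turn a convergent iteration into one that breaks down. These are worst-case results, and they do not address typical errors, restarting, or rounding.
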